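# MAXIMAL ACCURATE FORESTS FROM CORRUPTED SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a phylogeny can be reconstructed, with no false assertions, when an adversary may change a fraction $\eta$ of the characters in every sequence. We consider the two-state symmetric model on binary trees with $n$ leaves and edge lengths in a fixed interval $[f,g]$. For sufficiently long sequences, we determine the optimal worst-case number of components of an accurate forest, up to a constant factor. If $g^*$ is the Kesten–Stigum length, this number has order $1+n\eta^{2g^*/g}$ for $g<g^*$, order $1+n\eta^2\ln(2/\eta)$ for $g=g^*$, and order $1+n\eta^{2g^*/(2g-g^*)}$ for $g>g^*$. For methods that read only the distance matrix, it has order $1+n\eta^{g^*/g}$. These bounds are attained in polynomial time from $O(\eta^{-2}\log n)$ sites, by algorithms that are given $\eta$ but no bounds on the edge lengths.

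## 1. Introduction

Forest methods were designed for sequences that are too short to determine a whole phylogeny. Building on Erdős et al. [5], Mossel [11] showed that accurate estimates of the short distances determine an edge-disjoint forest with few components. Daskalakis, Hill, Jaffe, Mihaescu, Mossel and Rao [2] gave a version that needs no bounds on the edge lengths and, with high probability, asserts nothing false. Very short edges were then treated in [4]. In this line of work the forest is provisional, since longer sequences eventually join its components.

Longer sequences do not remove systematic errors, such as those caused by misalignment or contamination. Suppose we know only that at most a fraction $\eta$ of each sequence is wrong. How large a forest can we still assert?

Distance methods give a first answer. The errors move each pairwise correlation by at most $4\eta$, so distances up to $M=\frac12\ln(1/\eta)-O(1)$ remain reliable. For edge lengths in $[f,g]$, the bound stated in [11] then gives $1+O(n\eta^{g^*/g})$ components, where $g^*=\frac14\ln 2$. The authors of [2] suggest going deeper by inferring ancestral sequences. On clean data this is very effective: for $g<g^*$, it recovers the whole tree from $O(\log n)$ sites [10, 3, 9]. For discretized edge lengths, Roch [13] obtains the same bound from the distance matrix alone. However, these analyses assume that the data follow the model.

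We show that corruption changes both conclusions. A fixed $\eta>0$ forces linearly many components in the worst case, for every $g$ and however long the sequences are. Moreover, the distance matrix no longer suffices. For $g<g^*$, the optimal fraction of missing edges is the *square* of the best fraction available to distance methods. For $g>g^*$, the whole tree can be recovered at an error rate of order $\sqrt n$ times the largest that distance methods tolerate.

The closest work on adversarial errors that we know is the following. Zhang and Tan [15] make distance methods for Gaussian latent trees robust by truncating inner products. Hopkins and Li [7] study inference of the root state on a known tree. They confirm the folklore that changing an inverse-polynomial fraction of the leaves hides that state, and their coupling idea is an ingredient of our lower bound.

Our algorithm also uses several earlier ideas. Merging components while keeping nearly all their edges short is due to Mihaescu, Hill and Rao [9]. Our ancestral estimators are clipped versions of the weighted sums of Evans, Kenyon, Peres and Schulman [6]. Such sums were analyzed with inexact weights in [12].

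The next subsection states the results. Section 2 describes the algorithm and proves that it is accurate, Section 3 counts its components, and Section 4 proves the lower bounds.

### 1.1. Definitions and notation

Let $T$ be an unrooted binary tree with positive edge lengths, whose leaves form a set $S$ of $n\ge4$ taxa. We write $P(u,v)$ for the path between two vertices and $d(u,v)$ for its length. The *branches* at $v$ are the components of $T-v$. For $X\subseteq S$, the *span* $[X]$ is the smallest subtree containing $X$. The restriction $T|X$ is obtained from $[X]$ by suppressing vertices of degree two. Thus its vertices are vertices of $T$, and its edges are paths of $T$.

Characters evolve under the Cavender–Farris–Neyman (CFN) model. Each edge $e$ is *open* independently with probability $e^{-2d(e)}$, and each cluster of vertices joined by open edges receives an independent uniform sign. The resulting states satisfy
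$$\mathbb E[\sigma_u\sigma_v]=\theta(u,v):=e^{-2d(u,v)}.$$
An *alignment* consists of $k$ independent samples $\sigma^1,\dots,\sigma^k\in\{\pm1\}^S$ of the leaf states.

**Definition 1.** *An $\eta$-corruption of an alignment changes at most $\eta k$ characters in the sequence of each taxon. The changes may depend on $T$ and on the entire alignment. A* distance method *sees only $k$ and the Hamming distances between the corrupted sequences.*

**Definition 2.** *A* forest *is a partition $S=X_1\sqcup\dots\sqcup X_\alpha$ together with a binary tree on each part. It is* accurate *if these trees are the $T|X_i$ and the spans $[X_i]$ are pairwise edge-disjoint.*

Since $T$ is binary, the spans of an accurate forest are also vertex-disjoint.

Given $g>0$, put
$$\theta=e^{-2g},\qquad V_j=\sum_{i=0}^j(2\theta^2)^{-i},\qquad \eta_j=\theta^jV_j^{-1/2}.$$
We will use the elementary relations
$$V_j\le V_{j+1}=1+\frac{V_j}{2\theta^2}\le \frac{2V_j}{\theta^2},\qquad \theta^{2j}V_j\le2,\qquad \eta_{j+1}\le\theta\eta_j.\tag{1}$$
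For $0<\eta<1$, let $h(\eta)=\max\{j\ge0:\eta_j\ge\eta\}$, and define
$$\Phi_g(\eta)=2^{-h(\eta)},\qquad \Psi_g(\eta)=\eta^{g^*/g}.$$
Note that $2\theta^2=1$ exactly when $g=g^*$. Summing the series gives, up to factors depending on $g$,
$$\Phi_g(\eta)\asymp\begin{cases}\eta^{2g^*/g},&g<g^*,\\ \eta^2\ln(2/\eta),&g=g^*,\\ \eta^{2g^*/(2g-g^*)},&g>g^*.\end{cases}$$

**Theorem 1.** *There is a polynomial-time algorithm, taking as input only a corrupted alignment and $\eta,\delta\in(0,1)$, with the following property. For every $T$ and $k$, with probability at least $1-\delta$ over the CFN alignment, these statements hold for all of its $\eta$-corruptions.*

*(a) The output is an accurate forest.*

*(b) If all edge lengths lie in $[f,g]$, where $f>0$, and $k\ge\eta^{-2}\ln(2n/\delta)$, then the output has at most $1+Cn\Phi_g(\eta)$ components, with $C=C(f,g)$.*

*There is also a distance method with the same guarantees, with $\Psi_g$ in place of $\Phi_g$.*

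**Theorem 2.** *For every $g>0$ there is $C=C(g)$ with the following property. Suppose $n\Phi_g(\eta)\ge C$ and $k\ge C\eta^{-1}\ln n$. For any method, even a randomized one that knows $g$ and $\eta$, there are a tree with all edges of length $g$ and a randomized $\eta$-corruption of its CFN alignment such that*
$$\mathbb P[\text{the output is accurate and has at most }n\Phi_g(\eta)/C\text{ components}]\le 1/10.$$
*For distance methods the same holds with $\Psi_g$ in place of $\Phi_g$, provided that $k\ge Cn^4\eta^{-2}\ln n$.*

The exponent for the distance method in Theorem 1 is the one already given by [11]. We include that variant because it needs only a few more lines. Taking $n\Phi_g$ or $n\Psi_g$ of constant order gives the following consequence.

**Corollary 1.** *Fix $0<f\le g$ and allow sufficiently long sequences. The largest $\eta$ at which every tree with edge lengths in $[f,g]$ can be recovered in full, with probability $9/10$, has the following order as $n\to\infty$.*

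| | $g<g^*$ | $g=g^*$ | $g>g^*$ |
|---|---|---|---|
| All methods | $n^{-g/(2g^*)}$ | $(n\ln n)^{-1/2}$ | $n^{1/2-g/g^*}$ |
| Distance methods | $n^{-g/g^*}$ | $n^{-1}$ | $n^{-g/g^*}$ |

Optimality here refers to the worst case over trees. We make no claim of optimality on each individual tree, or for other substitution models.

## 2. The Algorithm

The algorithm begins with $n$ isolated taxa and merges two components at a time. Each new internal vertex receives three estimates of its sequence, one from each branch. These estimates give confidence intervals for the distances between vertices of the forest, and a merge is made only if the intervals prove it correct.

Two trial parameters, $g$ and $h$, govern which correct merges are allowed. A poor choice of them cannot cause a false assertion, so we try all choices on a grid.

**Algorithm 1** (Forest reconstruction)

1. For each $g\in\{1/n,2/n,\dots\}$ with $g\le1+\ln k$, and each $h\in\{0,\dots,\lceil\log_2n\rceil\}$, perform the following *run*. Start with isolated taxa. While Algorithm 2 accepts some merge, carry it out.
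2. Return a forest with the fewest components among all runs.

### 2.1. A reliability criterion at ancestral vertices

Let $\operatorname{clip}(t)=\max(-1,\min(t,1))$. A *probe* is a function
$$\phi_a(\sigma)=\operatorname{clip}\Big(\sum_{x\in S}a_x\sigma_x\Big),\qquad a\in\mathbb R^S,$$
and we put $\|\phi_a\|=\max(1,\|a\|_1)$. For two probes, let $\langle\phi,\psi\rangle=\mathbb E[\phi\psi]$, and let $c(\phi,\psi)$ be the average of $\phi\psi$ over the corrupted sites. Set
$$\zeta=4\eta+26\sqrt{\ln(2n/\delta)/k}.$$

**Lemma 1.** *With probability at least $1-\delta$, for all $\eta$-corruptions and all probes,*
$$|c(\phi,\psi)-\langle\phi,\psi\rangle|\le\zeta\max(\|\phi\|,\|\psi\|).\tag{2}$$

*Proof.* Clipping is 1-Lipschitz and bounded by 1. Hence corruption changes the average of $\phi_a\phi_b$ by at most $2\eta(\|a\|_1+\|b\|_1)$. This accounts for the term $4\eta$.

For the clean sites we use the Rademacher complexity
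$$R(\mathcal F)=\mathbb E\sup_{F\in\mathcal F}\frac1k\sum_t\varepsilon_tF(\sigma^t),$$
where the $\varepsilon_t$ are independent uniform signs. We need three standard facts [14, Chapter 26]:

- Linear functions with $\|a\|_1\le B$ have complexity at most $Br$, where $r=\sqrt{2\ln(2n)/k}$.
- Composition with a 1-Lipschitz function does not increase complexity.
- The expected supremum over $\mathcal F$ of the true mean minus the empirical mean is at most $2R(\mathcal F)$.

Write $\phi\psi=\frac14(\phi+\psi)^2-\frac14(\phi-\psi)^2$. The functions $\pm t^2/4$ are 1-Lipschitz on $[-2,2]$, so the products $\phi_a\phi_b$ with $\|a\|_1,\|b\|_1\le B$ have complexity at most $4Br$. This class is closed under negation. Its largest absolute deviation therefore has mean at most $8Br$.

One site changes that deviation by at most $2/k$. By McDiarmid's inequality, it exceeds $8Br+B\sqrt{2\ln(2/\delta)/k}$ with probability at most $(\delta/2)^{B^2}$. These probabilities sum to at most $\delta$ over $B=1,2,4,\dots$. Rounding $\max(\|\phi\|,\|\psi\|)$ up to a power of two proves (2), since $18\sqrt2<26$. □

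Until the end of Section 3 we assume (2). Since it holds for all probes at once, the probes may depend on the data.

Put $\beta(\phi,v)=\mathbb E[\phi\,\sigma_v]$. Probes are odd functions, so $\mathbb E[\phi\mid\sigma_v]=\beta(\phi,v)\sigma_v$. Suppose that $a\ge0$ and $a\ne0$, and let $A$ be the total weight of the leaves in the open cluster of $v$. Then $\sum_xa_x\sigma_x=\sigma_v(A+N)$, where $N$ is symmetric given the clusters. Consequently,
$$\beta(\phi_a,v)=\tfrac12\,\mathbb E[\operatorname{clip}(N+A)-\operatorname{clip}(N-A)]>0.\tag{3}$$
Indeed, the integrand is nonnegative, and it is positive when all edges are open.

**Definition 3.** *A* landmark *is an internal vertex $u$ of $T$ together with three probes $\phi_1,\phi_2,\phi_3$. Their weight vectors must be nonnegative, nonzero, and supported in three different branches at $u$. A leaf $u$ is also a landmark, with $\phi_1=\phi_2=\phi_3=\sigma_u$.*

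Write $\beta_i=\beta(\phi_i,u)$. At a leaf, $\beta_i=1$. At an internal landmark, the Markov property gives $\langle\phi_i,\phi_j\rangle=\beta_i\beta_j$ for $i\ne j$. Hence
$$\beta_1=\sqrt{\langle\phi_1,\phi_2\rangle\langle\phi_1,\phi_3\rangle/\langle\phi_2,\phi_3\rangle},\tag{4}$$
and likewise for $\beta_2$ and $\beta_3$.

Let $v\ne u$ be another landmark, with probes $\psi_j$ and coefficients $\beta_j'$. At most one $\phi_i$ is supported in the branch at $u$ containing $v$, and at most one $\psi_j$ is supported in the branch at $v$ containing $u$. For the remaining indices, $\langle\phi_i,\psi_j\rangle=\beta_i\theta(u,v)\beta_j'$. Therefore
$$\theta(u,v)=\operatorname*{median}_{i}\ \operatorname*{median}_{j}\ \frac{\langle\phi_i,\psi_j\rangle}{\beta_i\beta'_j}.\tag{5}$$
This formula requires no knowledge of the relative position of $u$ and $v$.

Evaluate (4) and (5) in interval arithmetic, using the intervals supplied by (2), and intersect the result with $[0,1]$. If an interval used in (4) is not strictly positive, return $[0,1]$ instead. Call the result $[\theta^-,\theta^+]$, and put $d^\pm(u,v)=-\frac12\ln\theta^\mp$ and $d^\pm(u,u)=0$. Then $d^-\le d\le d^+$.

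An inequality of the form "one sum of distances is less than another" is *certified* if it holds with $d^+$ on the left and $d^-$ on the right.

**Lemma 2.** *Suppose every two of the six probes of $u$ and $v$, say $\phi,\psi$ with coefficients $\beta,\beta'$ at their own landmarks, satisfy $\zeta\max(\|\phi\|,\|\psi\|)\le\epsilon\beta\beta'$. Then $\theta^+-\theta^-\le C_0\epsilon$, for an absolute constant $C_0$.*

*Proof.* We may assume $\epsilon\le1/10$. The interval for $\langle\phi,\psi\rangle$ lies within $2\epsilon\beta\beta'$ of its true value. Hence (4) determines every coefficient with relative error $O(\epsilon)$. Each ratio in (5) that equals $\theta(u,v)\le1$ is then enclosed to within $O(\epsilon)$. The median of three numbers lies between any two of them, so this error bound survives both medians. □

### 2.2. Merging components

Every vertex of the current forest will be a landmark. Every edge $e$ will carry a *nominal length* $\ell(e)$, with $0\le\ell(e)\le d(e)$. The *excess* of a component is $\sum_e\max(\ell(e)-g,0)$. We identify a component with its set of taxa. In the input to Algorithm 2, an isolated taxon $x$ counts as an edge $xx'$ with $x'=x$.

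Suppose that $P(x,x')$ and $P(y,y')$ are disjoint and are joined by the path $P(p,q)$. Then
$$\begin{aligned}2d(x,p)&=d(x,x')+d(x,y)-d(x',y),\\ 2d(p,q)&=d(x,y)+d(x',y')-d(x,x')-d(y,y').\end{aligned}\tag{6}$$
Analogous formulas give $d(x',p)$, $d(y,q)$ and $d(y',q)$. Let $\underline d$ denote the lower bounds obtained by using $d^-$ in the positive terms and $d^+$ in the negative terms. A negative result is replaced by $0$.

**Algorithm 2** (Merge)

INPUT: edges $xx'$ and $yy'$ of distinct components $X$ and $Y$.

1. Reject unless the following inequalities are certified.
   - If $x\ne x'$, require $d(x,y)<d(x,x')+d(x',y)$ and $d(x',y)<d(x,x')+d(x,y)$. Impose the same condition with the roles of $X$ and $Y$ exchanged.
   - For each edge $zz'$ of any other component, with $z\ne z'$ and in both orientations, require $d(x,y)+d(z,z')<d(x,z)+d(y,z')$.
2. Form a tree $W$ by subdividing $xx'$ at $p$, subdividing $yy'$ at $q$, and adding the edge $pq$. For an isolated taxon, take $p=x$ or $q=y$ instead of subdividing.
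3. Put $\ell(pq)=\underline d(p,q)$. If $xx'$ was subdivided, put
$$\ell(xp)=\min\{\underline d(x,p),\ell(xx')\},\qquad \ell(px')=\min\{\underline d(p,x'),\ell(xx')-\ell(xp)\},$$
and treat $yy'$ likewise. Reject if the excess of $W$ exceeds $2g$.
4. For each new vertex $v$, root $W$ at $v$. From each of the three neighbors of $v$, step twice to a child with the fewest descendant leaves, stopping early at a leaf. Let $Z$ be the subtree rooted at the vertex reached, and let $|Z|$ be its number of leaves. Reject if $|Z|>2^h$. Otherwise give $v$ the probe that Algorithm 3 builds on $Z$.
5. Accept $W$ as a replacement for $X$ and $Y$.

For a vertex $u$ of a rooted tree $Z$, let $|u|$ be its depth in edges of $Z$, and let $Z_u$ be the subtree rooted at $u$. Nominal lengths are added along paths.

**Algorithm 3** (Probe on a subtree $Z$ with root $r$)

1. Put $j=\lceil\log_2|Z|\rceil$ and $L=4\theta^{-3}\sqrt{V_{j+1}}$.
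2. Call a leaf $x$ *regular* if $|x|\le j+1$ and every vertex $u$ of $Z$ on $P(r,x)$ satisfies $|Z_u|\le12(2/3)^{|u|}|Z|$.
3. Return $\phi_a$, where $a_x=2^{-|x|}e^{2\ell(r,x)}/L$ for regular $x$, and $a_x=0$ otherwise.

Regular leaves exist, and in fact
$$\sum_{x\text{ regular}}2^{-|x|}\ge\frac12.\tag{7}$$
To see this, give each leaf $x$ mass $2^{-|x|}$, so that the total mass is 1. The leaves deeper than $j+1$ have mass at most $1/4$. At depth $i\ge1$, at most $(3/2)^i/12$ vertices violate the size condition, and each has mass $2^{-i}$ below it. These vertices remove mass at most $\frac1{12}\sum_{i\ge1}(3/4)^i=1/4$.

**Theorem 3.** *If (2) holds, then every forest formed in every run is accurate.*

*Proof.* Assume inductively that the forest is accurate and that its vertices are landmarks. Then every certified inequality is true.

The first condition of step 1 says that the paths between $x$, $x'$ and $y$ meet at an interior vertex of $P(x,x')$. Such a vertex has degree two in $[X]$, so the path to $[Y]$ leaves $[X]$ there. The same holds for $Y$. Thus $W=T|(X\cup Y)$, and $P(p,q)$ is the path joining the two spans.

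Suppose $P(x,y)$ met some $P(z,z')$ at a vertex $w$. For one orientation of $zz'$, both $P(x,z)$ and $P(y,z')$ would pass through $w$. This would give equality in the second condition of step 1. Hence $P(p,q)\subseteq P(x,y)$ avoids every other span, and the new forest is accurate.

Finally, the three probes of a new vertex lie in different branches, and they are nonzero by (7). So the new vertices are landmarks. □

This proves Theorem 1(a). It also shows that (6) applies, so that $0\le\ell\le d$ throughout.

### 2.3. Time complexity

We count real operations, including exponentials, logarithms and square roots, at unit cost. A run makes fewer than $n$ merges. Before each merge it examines $O(n^2)$ candidates, at cost $O(n)$ each. It evaluates $O(n)$ probes and their correlations, at total cost $O(n^2k)$. Thus a run takes $O(n^4+n^2k)$ operations, and there are $O(n\log n\log(2k))$ runs.

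## 3. The number of components

Suppose all edge lengths of $T$ lie in $[f,g]$, and consider a run with parameters $g$ and $h$. We deal with the grid at the end of the section.

Put $K=32\theta^{-17}$. A probe $\phi$ has *level $j$* at $v$ if
$$\beta(\phi,v)\ge K^{-1}\max\{V_j^{-1/2},\ \theta^j\|\phi\|\}.$$
A probe of level $j$ also has every higher level, and the probes of leaf landmarks have level 0.

If all probes of two landmarks have level $j$, then Lemma 2 applies with $\epsilon=K^2\zeta/\eta_j$. The function $s\mapsto\min(-\frac12\ln s,17g)$ is $e^{34g}$-Lipschitz. Hence the two landmarks satisfy
$$\min(d^+,17g)-\min(d^-,17g)\le C_1\zeta/\eta_j,\qquad C_1=C_0K^2e^{34g}.\tag{8}$$

We first show that clipping preserves a constant fraction of the signal, for every value of $g$.

**Lemma 3.** *Let $Z$, with root $r$, be chosen for $v$ in step 4 of Algorithm 2. Suppose that $d(v,r)\le12g$, and that $d(r,x)-\ell(r,x)\le g$ for every regular leaf $x$. Then the probe on $Z$ has level $j=\lceil\log_2|Z|\rceil$ at $v$.*

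*Proof.* Put $\mu_x=a_x\theta(r,x)$ and $\mu=\sum_x\mu_x$. For regular $x$ we have $\theta2^{-|x|}\le L\mu_x\le2^{-|x|}$. By (7), $\mu\ge\theta/(2L)$.

The excess is at most $2g$. So a vertex $u$ on the path to a regular leaf has $\ell(r,u)\le(|u|+2)g$, and hence $\theta(r,u)\ge\theta^{|u|+3}$. The $\mu_x$ below $u$ sum to at most $2^{-|u|}/L$, and there are at most $2^i$ vertices at depth $i$. Writing $y\wedge z$ for the last common ancestor, we obtain
$$\mathcal E:=\sum_{y,z}\frac{\mu_y\mu_z}{\theta(r,y\wedge z)^2}\le\frac1{L^2}\sum_{i=0}^{j+1}2^{-i}\theta^{-2i-6}=\frac1{16}.$$

Now apply (3) at $r$. No clipping occurs when $A+|N|\le1$, so
$$\beta(\phi,r)\ge\mathbb E\big[A\,\mathbf 1\{A+|N|\le1\}\big]\ge\mu-2\,\mathbb E[A(A^2+N^2)].$$
Write $\leftrightarrow$ for connection by open edges. Averaging over the signs of the clusters gives
$$\mathbb E[A(A^2+N^2)]=\sum_{x,y,z}a_xa_ya_z\,\mathbb P[r\leftrightarrow x,\ y\leftrightarrow z].$$

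Divide a nonzero summand by $\mu_x\mu_y\mu_z$, and consider the factor contributed by each edge $e$. Count $x,y,z$ with multiplicity. If at most one of them lies below $e$, the factor is 1. Otherwise it is $e^{2d(e)}$ or $e^{4d(e)}$. The edges of the second kind form the path from $r$ to the deepest of $x\wedge y$, $x\wedge z$ and $y\wedge z$. The quotient is therefore at most
$$\theta(r,x\wedge y)^{-2}+\theta(r,x\wedge z)^{-2}+\theta(r,y\wedge z)^{-2}.$$
It follows that $\mathbb E[A(A^2+N^2)]\le3\mu\mathcal E$, and so $\beta(\phi,r)\ge\mu/2$. Using (1),
$$\beta(\phi,v)=\theta(v,r)\beta(\phi,r)\ge\frac{\theta^{13}}{4L}\ge\frac{\sqrt2}{K}V_j^{-1/2}.$$
Finally, $\theta^j\|a\|_1\le\theta^{-3}/L\le V_j^{-1/2}$ and $\theta^j\le\sqrt2\,V_j^{-1/2}$. Thus $\phi$ has level $j$. □

The hypothesis of Lemma 3 concerns the total error along a path. It will hold because the errors decay geometrically as the subtrees shrink. Put
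$$\kappa=\log_2(1/\theta),\qquad t=\lfloor24g/f\rfloor+1,\qquad \Gamma=t+\sum_{i\ge0}\big(24(2/3)^i\big)^\kappa,\qquad \epsilon_*=\frac f{4\Gamma}.$$
In Lemmas 4–6 we assume that
$$C_1\zeta\le\epsilon_*\eta_h.\tag{9}$$
Define $\epsilon(m)=\epsilon_*\min(1,2m/2^h)^\kappa$. If $j\le h$ and $2^j\le2m$, then (1) and (9) bound the right side of (8) by $\epsilon_*\theta^{h-j}\le\epsilon(m)$.

For an internal vertex $w$ of a tree $W$, let $s_W(w)$ be the number of leaves in its smallest branch. For a leaf put $s_W(w)=1$. For an edge $e$ of $W$, let $m_W(e)$ be the largest $s_W(w)$ over vertices $w$ within distance $24g$ of both ends of $e$, or 1 if there are none. These quantities cannot decrease when $W$ grows, or when $e$ is replaced by one of its pieces.

We also need an observation about step 4 of Algorithm 2. If $|Z|>1$, let $w$ be the parent of the root of $Z$. Then $w$ is two edges from $v$, and its subtree is no larger than that of its sibling. So the branch at $w$ containing $v$ is not the smallest one, and
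$$|Z|=s_W(w).\tag{10}$$

**Lemma 4.** *Throughout the run, every component $W$ has the following properties.*

*(i) Every edge $e$ satisfies $d(e)-\ell(e)\le2\epsilon(m_W(e))$ and $d(e)\le4g$.*

*(ii) Every probe of an internal vertex $v$, built on a subtree $Z$, has level $\lceil\log_2|Z|\rceil\le h$. Moreover, $|Z|\le s_W(w)$ for some vertex $w$ with $d(v,w)\le8g$.*

*Proof.* Assume both properties hold before an accepted merge. By (8), all distances between landmarks, truncated at $17g$, are known to within $\epsilon_*\le f/4$.

If $d(p,q)>8g$, then (6) gives $\underline d(p,q)\ge4g-2\epsilon_*>3g$, and step 3 would have rejected. So $d(p,q)\le8g$, and the subtree spanned by $x,x',y,y'$ has diameter at most $16g$.

Let $e$ be a new edge. By (ii), the probes of those of $x,x',y,y'$ that are internal were built on subtrees with at most $m_W(e)$ leaves. Thus (6) and (8) give
$$d(e)-\underline d(e)\le2\epsilon(m_W(e)).$$
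If a minimum in step 3 takes its second value, the error $d-\ell$ of that piece is at most that of the subdivided edge. For the piece $px'$, this uses $\ell(xp)\le d(x,p)$. The monotonicity of $m_W$ now gives the first part of (i). The excess bound gives $\ell(e)\le3g$, and hence $d(e)\le4g$.

Next consider a subtree $Z$ chosen in step 4. By (i) and (10), the last statement of (ii) holds, and $d(v,r)\le12g$.

Let $r=u_0,u_1,\dots$ be the path to a regular leaf. For $i\ge t$, a vertex within distance $24g$ of $u_i$ is fewer than $t$ edges away, so it lies in $Z_{u_{i-t}}$. Therefore
$$m_W(u_iu_{i+1})\le|Z_{u_{i-t}}|\le12\,(2/3)^{i-t}\,2^h.$$
Summing (i) along the path gives a total error of at most $2\epsilon_*\Gamma=f/2\le g$. Lemma 3 now gives the required level. □

Call a vertex $w$ of $T$ a *hub* if $s_T(w)>2^h$. Call a vertex *bad* if it lies within distance $8g$ of a hub.

**Lemma 5.** *Let $X,Y$ be components such that $[X\cup Y]$ meets no other span. Let $P(p,q)$ join $[X]$ to $[Y]$, and suppose neither $p$ nor $q$ is bad. Then Algorithm 2 accepts a merge of $X$ and $Y$ in each of the following cases:*

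*(a) $pq$ is an edge of $T$, and it is the only edge leaving $[X]$;*

*(b) $[X\cup Y]$ has at most two vertices of degree two.*

*Proof.* Choose the edges $xx'$ and $yy'$ that contain $p$ and $q$. In both cases $d(p,q)\le3g$.

Every inequality of step 1 is true with a gap of at least $2f$, and its left side is at most $15g$. By (8), the upper estimate of the left side exceeds its true value by at most $2\epsilon_*$. The lower estimate of the right side is at least the minimum of its true value and $17g$, less $2\epsilon_*$. Since $4\epsilon_*<2f\le2g$, the inequality is certified.

Now consider step 3. In case (a), the edge $pq$ and all edges of $W$ inside $[X]$ are edges of $T$, so they contribute no excess. Subdividing $yy'$ does not increase the excess of $Y$, because the nominal lengths of the pieces sum to at most $\ell(yy')$. In case (b), each suppressed vertex contributes at most $g$ to the excess. So step 3 does not reject.

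Finally, the vertex $w$ in (10) lies within $8g$ of $p$ or $q$, so it is not a hub. Hence $|Z|\le s_T(w)\le2^h$, and step 4 does not reject. □

**Lemma 6.** *The run ends with one component if $T$ has no hub. Otherwise it ends with at most $42\cdot2^{8g/f}\,n2^{-h}$ components.*

*Proof.* Suppose there are $H\ge1$ hubs. The smallest subtree containing the hubs and their incident edges has at least $H+2$ leaves. These leaves lie in disjoint branches at hubs, each with more than $2^h$ taxa. So $H\le n2^{-h}$, and the number $b$ of bad vertices is at most $3\cdot2^{8g/f}n2^{-h}$.

Let $U$ be the subtree spanned by the bad vertices, or a single leaf if $b=0$. Direct the other edges away from $U$, and for $v\notin U$ let $T_v$ be the subtree rooted at $v$. Call an edge *used* if it lies in a span of the final forest.

We claim that every edge of such a $T_v$ is used. Otherwise take a deepest unused edge $uw$, with $w$ a child of $u$. Then $T_w$ is the span of a component. If $u$ lies in a span, Lemma 5(a) gives a further merge. If it does not, the subtree at the other child of $u$ is also the span of a component, and Lemma 5(b) gives a further merge. Both contradict termination, which proves the claim.

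By Lemma 5(a) again, we have:

$(\ast)$ If $u\in U$ is not bad and lies in a span, then that span contains every $T_v$ attached to $u$.

When $b=0$, this shows that there is one component.

Suppose $b>0$. Mark the bad vertices and the vertices of degree three in $U$. There are at most $2b$ marks, and removing them from $U$ leaves at most $2b$ paths. Let $v_1,\dots,v_m$ be one of these paths. Each $v_i$ carries exactly one subtree $T_i$ outside $U$. Let $G$ consist of the path and these subtrees.

Each $T_i$ lies in a single span. By $(\ast)$, a span containing $v_i$ contains $T_i$. Hence the spans meeting $G$ partition $\{1,\dots,m\}$ into intervals, and only the first and last of these spans can extend outside $G$. If there were four or more intervals, the second and third would satisfy Lemma 5(b). So at most three spans meet $G$.

Every remaining span contains a marked vertex, or one of the at most three subtrees attached to it. Thus there are at most $3\cdot2b+4\cdot2b=14b$ components. □

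*Proof of Theorem 1(b).* The assumption on $k$ gives $\zeta\le30\eta$. If $\eta$ exceeds a positive constant depending on $f$ and $g$, the claim follows from $\alpha\le n$ by enlarging $C$. So assume that $\eta$ is small. In particular $g\le\ln k$, and the grid contains some $g'\in[g,g+1/n]$.

The constants of this section are bounded uniformly for $g'\in[g,g+1]$. Also, for $j\le n$, replacing $g$ by $g'$ decreases $\eta_j$ by a factor of at most $e^4$. By (1), condition (9) therefore holds for the run with parameters $g'$ and
$$h=\min\{h(\eta)-h_0,\ \lceil\log_2n\rceil\},$$
where $h_0=h_0(f,g)$ is a sufficiently large integer. Since $\eta$ is small, $h\ge0$.

If $h=\lceil\log_2n\rceil$, there are no hubs and the run returns $T$. Otherwise Lemma 6 gives at most $1+Cn2^{-h(\eta)}$ components. □

*The distance method.* Let Algorithm 3 return $\sigma_x$ for a single regular leaf $x$. Then every empirical correlation is determined by a Hamming distance, and Theorem 3 is unchanged. Under the hypotheses of Lemma 3, $\beta(\sigma_x,v)\ge\theta^{j+16}$. So that lemma holds when $V_j$ is replaced by $\theta^{-2j}$ in the definition of level, and $\eta_j$ becomes $\theta^{2j}$.

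The rest of the section used only that $V_j$ is nondecreasing, that $\eta_{j+1}\le\theta\eta_j$, and the comparison between $g$ and $g'$. All three still hold. Now $2^{-h(\eta)}\le2\Psi_g(\eta)$, which completes the proof of Theorem 1. □

## 4. Lower bounds

Fix $h$ and put $m=\lfloor n2^{-h}\rfloor$. The constant in Theorem 2 will ensure that $m\ge24$. Partition the taxa into $m$ *blocks* of size at least $2^h$. On each block fix a rooted binary tree with no leaf at depth less than $h$.

For an ordering $\pi$ of the blocks, let $r_i$ be the root of the $i$th block. Form $T_\pi$ from a path $v_1,\dots,v_m$ by identifying $v_1$ with $r_1$ and $v_m$ with $r_m$, and joining $v_i$ to $r_i$ for $1<i<m$. Give every edge length $g$, so that $\theta(r_i,r_l)\le\theta^{|i-l|}$. We choose $\pi$ uniformly at random.

**Lemma 7.** *Let a random forest be independent of $\pi$. The probability that it is accurate for $T_\pi$ and has at most $m/6$ components is at most $1/27$.*

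*Proof.* Fix one taxon in each block, and condition on a forest with $\alpha\le m/6$ components. Among the fixed taxa there are at least $(m-3\alpha)/4\ge m/8$ disjoint quadruples, each inside one component. In $T_\pi$, the topology of a quadruple separates its first two blocks from its last two. These topologies are independent and uniform over three possibilities. They all agree with the forest with probability at most $3^{-m/8}\le1/27$. □

It therefore suffices to make the method's input agree, with probability at least $19/20$, with data independent of $\pi$. The method then succeeds with probability at most $1/27+1/20<1/10$ on average over $\pi$, and hence on some $T_\pi$.

### 4.1. Arbitrary methods

For a vertex $v$ and a set $X$ of taxa, put $I(v,X)=\mathbb E\big[\mathbb E[\sigma_v\mid\sigma_X]^2\big]$. If $u$ separates $v$ from $X$, then $I(v,X)=\theta(u,v)^2I(u,X)$. If $v$ separates $X$ from $Y$, then
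$$1-I(v,X\cup Y)\ge(1-I(v,X))(1-I(v,Y)).\tag{11}$$

Estimates of this kind appear in [6, 1], and we recall the short proof. Let $s=\mathbb E[\sigma_v\mid\sigma_X]$ and $s'=\mathbb E[\sigma_v\mid\sigma_Y]$. The pair $(\sigma_X,\sigma_Y)$ has density $1+ss'$ with respect to the product of its marginals. Given the pair, $\sigma_v$ has mean $(s+s')/(1+ss')$. Hence the left side of (11) is the expectation of $(1-s^2)(1-s'^2)/(1+ss')$ under the product law. Now use $1/(1+ss')\ge1-ss'$ and the symmetry of $s$.

**Lemma 8.** *The leaf states $\sigma$ of $T_\pi$ can be coupled with a vector $\tau$ whose law does not depend on $\pi$, so that every taxon $x$ satisfies*
$$\mathbb P[\sigma_x\ne\tau_x]\le\eta_h/\sqrt{1-\theta^2}.$$

*Proof.* Consider rooted binary trees with edges of length $g$ and no leaf at depth less than $j$. Let $I_j$ be the supremum, over these trees, of $I$ between the root and the leaves. By (11), $I_{j+1}\le2y-y^2$ with $y=\theta^2I_j$. Hence
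$$\frac1{I_{j+1}}\ge\frac1{2\theta^2I_j}+\frac14.$$
Since $I_0\le1$, comparison with (1) gives $I_h\le4/V_h$.

Let $M_i$ be the conditional mean of $\sigma_{r_i}$ given the leaves of the first $i-1$ blocks. Inequality (11) implies that $I$ is subadditive across branches. Applying this along the path gives
$$\mathbb EM_i^2\le\sum_{l<i}\theta(r_l,r_i)^2I_h\le\frac4{(1-\theta^2)V_h}.$$

We build the coupling one block at a time, in the manner of Marton [8]. Given the leaf values of $\sigma$ and $\tau$ on the earlier blocks, draw two signs at $r_i$. The first has mean $M_i$, the second has mean 0, and they differ with probability $|M_i|/2$. Propagate both down the block, using the same open edges and the same signs on all other clusters. The two results are $\sigma$ and $\tau$ on this block.

The vector $\sigma$ has the correct conditional law at every stage. The blocks of $\tau$ are independent, each with the CFN law of its own tree, so the law of $\tau$ does not depend on $\pi$. A leaf differs only if the two root signs differ and its path to the root is open. This has probability at most $\frac12\theta^h\,\mathbb E|M_i|\le\eta_h/\sqrt{1-\theta^2}$. □

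*Proof of Theorem 2 for arbitrary methods.* Take $h=h(\eta)+h_0$, with $h_0=h_0(g)$ large enough that $\eta_h/\sqrt{1-\theta^2}\le\eta/2$. This is possible by (1). For large $C$ we have $m\ge24$ and $m/6\ge n\Phi_g(\eta)/C$.

Independently at each site, the adversary draws $\tau$ from its conditional law given $\sigma$. It substitutes these values if every sequence stays within its budget, and otherwise changes nothing. By the Chernoff bound, some budget is exceeded with probability at most $ne^{-\eta k/6}\le1/20$. Lemma 7 finishes the proof. □

Apart from the budget check, this adversary applies the same random rule independently at every site. The lower bound therefore already applies to a fixed systematic bias.

### 4.2. Distance methods

Choose the least $h\ge0$ such that
$$\lambda:=\frac{2\theta^{2h+1}}{1-\theta}\le\frac\eta4.$$
Then $2^{-h}$ is at least a constant multiple of $\Psi_g(\eta)$, so for large $C$ we have $m\ge24$ and $m/6\ge n\Psi_g(\eta)/C$. We first remove $\pi$ from the expected distances, and then from their fluctuations.

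*Expected distances.* Define random signs $\xi_1,\dots,\xi_m$ as follows. Choose a gap $D\ge1$ with $\mathbb P[D=j]=(1-\theta)\theta^{j-1}$. The pairs $\{i,i+D\}$ form disjoint paths, so they split into two matchings. Choose one of the two uniformly. Give each matched pair $\{i,l\}$ uniform signs with correlation $-\theta(r_i,r_l)/\theta^D\in[-1,0]$. Distinct pairs are independent, and unmatched indices receive independent uniform signs. Then
$$\mathbb E[\xi_i\xi_l]=-\frac{1-\theta}{2\theta}\,\theta(r_i,r_l)\qquad(i\ne l).$$

A *false site* gives each taxon $x$ in block $i$ the value $\xi_i$, multiplied by an independent sign of mean $\theta(x,r_i)/\theta^h\le1$. Replace each site by a false one with probability $\lambda/(1+\lambda)$. Taxa $x,y$ in different blocks now have correlation
$$\frac{\theta(x,y)}{1+\lambda}\Big(1-\lambda\frac{1-\theta}{2\theta^{2h+1}}\Big)=0.$$
Correlations within a block do not depend on $\pi$. Hence no disagreement probability $p_{xy}$ depends on $\pi$.

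*Fluctuations.* Put $J=\lceil2\sqrt{k\ln n}\rceil$, and reserve $1+4J\binom n2$ sites. If $k\ge Cn^4\eta^{-2}\ln n$, this is at most $\eta k/2$. Apply the replacement rule to the other $k_1$ sites. By the Chernoff and Hoeffding bounds, with probability at least $1-e^{-\eta k/12}-n^{-6}\ge19/20$, both of the following hold:

- At most $\eta k/2$ sites are replaced.
- Every Hamming distance on these $k_1$ sites is within $J$ of $k_1p_{xy}$.

If either fails, the adversary changes nothing. Otherwise it uses one reserved site to give every sequence an even number of minus signs on the $k_1+1$ sites filled so far. All distances on these sites are then even. Since $J\ge3$, they have the form
$$2\lfloor k_1p_{xy}/2\rfloor+2t_{xy},\qquad |t_{xy}|\le J.$$

Assign $2J$ pairs of reserved sites to each pair of taxa $\{x,y\}$. In a pair of the first kind, the two sites have minus signs exactly on $\{x\}$ and on $\{y\}$. In a pair of the second kind, they have minus signs exactly on $\{x,y\}$ and on $\emptyset$. Switching a pair from the first kind to the second lowers the distance between $x$ and $y$ by 2, and changes no other distance.

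Use $J-t_{xy}$ pairs of the first kind and $J+t_{xy}$ of the second. This cancels every term $2t_{xy}$, so the final distance matrix is a fixed matrix that does not depend on $\pi$. At most $\eta k$ sites have been changed. Lemma 7 completes the proof of Theorem 2. □

## References

[1] Borgs, C., Chayes, J., Mossel, E., Roch, S. 2006. The Kesten–Stigum reconstruction bound is tight for roughly symmetric binary channels. *Proc. FOCS 2006*.

[2] Daskalakis, C., Hill, C., Jaffe, A., Mihaescu, R., Mossel, E., Rao, S. 2006. Maximal accurate forests from distance matrices. *Proc. RECOMB 2006*.

[3] Daskalakis, C., Mossel, E., Roch, S. 2011. Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. *Probability Theory and Related Fields*, 149:149–189.

[4] Daskalakis, C., Mossel, E., Roch, S. 2011. Phylogenies without branch bounds: contracting the short, pruning the deep. *SIAM Journal on Discrete Mathematics*, 25:872–893.

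[5] Erdős, P., Steel, M., Székely, L., Warnow, T. 1999. A few logs suffice to build (almost) all trees (I). *Random Structures and Algorithms*, 14:153–184.

[6] Evans, W., Kenyon, C., Peres, Y., Schulman, L. 2000. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 10:410–433.

[7] Hopkins, S., Li, A. 2024. Adversarially-robust inference on trees via belief propagation. arXiv:2404.00768.

[8] Marton, K. 1996. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Annals of Probability*, 24:857–866.

[9] Mihaescu, R., Hill, C., Rao, S. 2013. Fast phylogeny reconstruction through learning of ancestral sequences. *Algorithmica*, 66:419–449.

[10] Mossel, E. 2004. Phase transitions in phylogeny. *Transactions of the American Mathematical Society*, 356:2379–2404.

[11] Mossel, E. 2007. Distorted metrics on trees and phylogenetic forests. *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 4:108–116. The bound cited is Theorem 2.1 of arXiv:math/0403508.

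[12] Mossel, E., Roch, S., Sly, A. 2011. Robust estimation of latent tree graphical models: inferring hidden states with inexact parameters. arXiv:1109.4668.

[13] Roch, S. 2011. Phase transition in distance-based phylogeny reconstruction. arXiv:1108.5781.

[14] Shalev-Shwartz, S., Ben-David, S. 2014. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.

[15] Zhang, F., Tan, V. 2021. Robustifying algorithms of learning latent trees with vector variables. arXiv:2106.00885.
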